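# A Short Proof of the Secure Unicast Capacity with a Single Non-Source Key Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaudhuri, Langberg and Effros determined when a source can send $R$ symbols to a terminal over a directed acyclic network of unit-capacity edges, with zero error and with perfect secrecy against a wiretapper of any $z$ edges, if all randomness originates at one other node. Their proof analyzes the ranks of the transfer matrices of a random linear code. This note gives a short deterministic proof whose only outside ingredient is Menger's theorem. Over a sufficiently large field, it suffices to multicast the key to the source and the terminal, and to route the message, under a one-time pad, along paths that the multicast does not use. A single short argument gives the converse for arbitrary codes, on networks with or without cycles.

## I. Introduction

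We consider a directed acyclic network in which a source $S$ sends a message of $R$ symbols to a terminal $T$. An eavesdropper who reads any $z$ edges must learn nothing about the message. The only randomness available is a key generated at a third node $K$.

Cai and Yeung [1] introduced wiretap networks and found the capacity when the source generates the key. If every node may generate keys, the problem is as hard as multiple-unicast network coding [2]. Cui, Ho and Kliewer [3] give achievable rates for that setting. Between these extremes, Chaudhuri, Langberg and Effros [4] showed that with one key node, feasibility is decided by four minimum cuts.

We know of no proof of this characterization other than the one in [4]. There, every node mixes its inputs at random. Decodability is deduced from the random coding theorem for multi-source multicast, applied to an auxiliary network. Security is deduced from the rank criterion of [5]. Verifying that criterion is the main work, and takes a block decomposition of the eavesdropper's transfer matrix, two estimates for ranks of random matrices, and a union bound.

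Our observation is that the message and the key need to meet only at $S$ and $T$. In an acyclic network, a path that starts at $S$ cannot share an edge with a path that ends at $S$. As a result, one can set aside $R$ paths for the message and still deliver $z$ key symbols to both $S$ and $T$. Security then reduces to that of a one-time pad [6], and none of the tools above is needed. The analysis in [4] also shows that a fully random code succeeds with high probability. That fact is not part of the characterization, and we do not reprove it.

The individual ingredients are known. The key is delivered by the two-receiver case of the algorithm of Jaggi et al. [7], which we prove in full. The pads are chosen by avoiding subspaces, as in [1]. Agarwal, Cardone and Fragouli [8] studied the strategy of sending keys and encrypted messages over separate parts of a network, for a key-generating source with several destinations, and showed that it can be suboptimal there. The converse uses standard cut-set estimates (see, e.g., [3]), the idea from [4] of tapping a small cut together with one more edge, and the cut-and-paste property of two-party protocols [9].

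Section II fixes the model and Section III states the theorem. Sections IV and V prove achievability and the converse. The two lemmas used for achievability are proved in Section VI.

## II. Network Model

The setting is that of [4].

- (a) $\mathcal G=(\mathcal V,\mathcal E)$ is a finite directed graph with three distinct nodes $K,S,T$. Parallel edges are allowed. The graph is acyclic unless we say otherwise.
- (b) At blocklength $n$, each edge $e$ carries a vector $X_e\in\mathbb F_q^n$. For $\mathcal W\subseteq\mathcal E$ we write $X_{\mathcal W}=(X_e)_{e\in\mathcal W}$.
- (c) Node $S$ holds a message $M$, uniform on $\mathbb F_q^{nR}$.
- (d) Node $K$ holds a key $N$, a uniform vector over $\mathbb F_q$ of any finite length, independent of $M$.

Entropies are taken to base $q$.

### A. Network Code

A code transmits the edge symbols in a fixed order. Each symbol sent by a node $u$ is a function of the symbols that $u$ has already received, together with $M$ if $u=S$ and $N$ if $u=K$. This definition includes both the acyclic model of [4] and its time-step model for networks with cycles. A code is *scalar linear* if $n=1$ and all encoding and decoding functions are linear.

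A code is *$(R,z)$-feasible* if $T$ always recovers $M$ from the symbols it receives, and
$$I(M;X_{\mathcal W})=0\qquad\text{for all }\mathcal W\subseteq\mathcal E\text{ with }|\mathcal W|\le z. \tag{1}$$

### B. The Cut Sets

A *cut* from a node set $A$ to a node $v\notin A$ is a set of edges that meets every path from $A$ to $v$. Let $C_{K-S}$, $C_{K-T}$, $C_{S-T}$ and $C_{KS-T}$ be the smallest sizes of cuts from $K$ to $S$, from $K$ to $T$, from $S$ to $T$, and from $\{K,S\}$ to $T$.

We use Menger's theorem [10] in its directed edge form: there are $k$ edge-disjoint paths from $u$ to $v$ if and only if at least $k$ edges leave every node set that contains $u$ but not $v$.

## III. Results

**Theorem 1** (Chaudhuri, Langberg and Effros [4]). *Let $\mathcal G$ be acyclic, and let $R\ge1$ and $z\ge0$ be integers. An $(R,z)$-feasible code exists over some finite field if and only if*
$$z\le\min(C_{K-S},C_{K-T}), \tag{2}$$
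$$R\le C_{S-T}, \tag{3}$$
$$R+z\le C_{KS-T}. \tag{4}$$

When the bounds hold, our construction gives a scalar linear code over every field of size $q>\binom{|\mathcal E|}{z-1}$, and over every finite field if $z=0$. This includes all fields covered by the estimate in [4], which requires $q>2(|\mathcal E|+R+z)^2+2z\binom{|\mathcal E|}{z}$.

As in [4], the converse holds for every field and blocklength, for nonlinear codes, and for graphs with cycles.

## IV. Proof of Theorem 1: Achievability

Assume (2)–(4). If $z=0$, route $M$ along $R$ edge-disjoint paths from $S$ to $T$, which exist by (3). Now let $z\ge1$ and $q>\binom{|\mathcal E|}{z-1}$. Take $n=1$, and let $N$ be uniform on $\mathbb F_q^z$. We need two lemmas, neither of which involves security.

**Lemma 1.** *If $\mathcal G$ is acyclic and (2)–(4) hold, there are edge-disjoint paths $P_1,\dots,P_R$ from $S$ to $T$ such that the set $\mathcal E_0$ of remaining edges contains $z$ edge-disjoint paths from $K$ to $S$, and also contains $z$ edge-disjoint paths from $K$ to $T$.*

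**Lemma 2.** *Suppose an acyclic network has a family of $z$ edge-disjoint paths from $K$ to $S$ and a family of $z$ edge-disjoint paths from $K$ to $T$. The two families may overlap. Then, over any finite field, there is a scalar linear code with $X_e=b_e\cdot N$, where $b_e\in\mathbb F_q^z$, from which both $S$ and $T$ recover $N$.*

*The code.* Use the code of Lemma 2 on $\mathcal E_0$, so that $S$ and $T$ both learn $N$. For $i=1,\dots,R$, the source sends
$$Y_i=M_i+a_i\cdot N$$
along $P_i$, and the nodes of $P_i$ forward it unchanged. The terminal subtracts $a_i\cdot N$ to obtain $M_i$.

*The pads.* Start with the list $(b_e)_{e\in\mathcal E_0}$, which has at least $z$ and at most $|\mathcal E|-R$ entries. Append $a_1,\dots,a_R\in\mathbb F_q^z$ in turn, choosing each one outside the span of every $z-1$ earlier entries, and hence also of any fewer. Such a choice exists, because these spans together contain at most
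$$\binom{|\mathcal E|}{z-1}q^{z-1}<q^z$$
vectors.

*Security.* Let $|\mathcal W|\le z$. Put $\mathcal W_0=\mathcal W\cap\mathcal E_0$, and let $i_1<\dots<i_t$ index the paths $P_i$ that meet $\mathcal W$. The eavesdropper sees $X_{\mathcal W_0}$ and $Y_{i_1},\dots,Y_{i_t}$, and $|\mathcal W_0|+t\le z$.

For each $j\le t$, the vectors $b_e$ $(e\in\mathcal W_0)$ and $a_{i_1},\dots,a_{i_{j-1}}$ are at most $z-1$ entries that precede $a_{i_j}$ in the list. So $a_{i_j}$ lies outside their span. Therefore $a_{i_j}\cdot N$, and with it $Y_{i_j}$, is uniform conditioned on any value of $(M,X_{\mathcal W_0},Y_{i_1},\dots,Y_{i_{j-1}})$. Also, $X_{\mathcal W_0}$ depends only on $N$. Thus every term on the right of
$$I(M;X_{\mathcal W})=I(M;X_{\mathcal W_0})+\sum_{j=1}^{t}I\big(M;Y_{i_j}\mid X_{\mathcal W_0},Y_{i_1},\dots,Y_{i_{j-1}}\big)$$
is zero, which proves (1). ∎

## V. Proof of Theorem 1: Converse

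Fix any $(R,z)$-feasible code with $R\ge1$. In this section $\mathcal G$ may have cycles.

Given a cut $\mathcal C$ from $A$ to $v$, let $U$ be the set of nodes that cannot be reached from $A$ once $\mathcal C$ is removed. Then $v\in U$, the set $U$ is disjoint from $A$, and every edge entering $U$ from outside belongs to $\mathcal C$. Let $\mathcal D$ be the set of edges with at least one end in $U$. Induction on the order of transmission gives:

> $(*)$ $X_{\mathcal D}$ is determined by $X_{\mathcal C}$, together with $M$ if $S\in U$ and $N$ if $K\in U$.

*Bound (2).* Suppose that $\mathcal C$ is a cut from $K$ to $S$, or from $K$ to $T$, with $|\mathcal C|<z$. For every $e\in\mathcal D$, condition (1) applies to $\mathcal C\cup\{e\}$, so $I(M;X_e\mid X_{\mathcal C})=0$. Since $K\notin U$, $(*)$ gives
$$H(X_e\mid X_{\mathcal C})=H(X_e\mid X_{\mathcal C},M)=0 .$$
Thus $X_{\mathcal D}$ is a function of $X_{\mathcal C}$, and so is independent of $M$. Hence there are two runs of the code, on message–key pairs $(m,k)$ and $(m',k')$ with $m\ne m'$, that agree on $\mathcal D$.

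If $T\in U$, the terminal receives the same symbols in both runs, and so errs in one of them.

Otherwise $S\in U$ and $K,T\notin U$. Run the code on $(m',k)$. The first two runs agree on all edges between $U$ and its complement. By induction on the order of transmission, the nodes in $U$ therefore behave as in the run on $(m',k')$, and all other nodes as in the run on $(m,k)$. So $T$ outputs $m$ although the message is $m'$. Both cases contradict feasibility.

*Bound (3).* Let $\mathcal C$ be a minimum cut from $S$ to $T$. By $(*)$ and decodability, $M$ is a function of $(X_{\mathcal C},N)$. Hence
$$nR=H(M\mid N)\le H(X_{\mathcal C})\le nC_{S-T}.$$

*Bound (4).* Let $\mathcal C$ be a minimum cut from $\{K,S\}$ to $T$. By $(*)$ and decodability, $M$ is a function of $X_{\mathcal C}$. Choose $\mathcal W\subseteq\mathcal C$ of size $\min(z,|\mathcal C|)$. By (1),
$$nR=H(M\mid X_{\mathcal W})\le H(X_{\mathcal C\setminus\mathcal W})\le n\max(C_{KS-T}-z,\,0).$$
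As $R>0$, this gives (4). ∎

## VI. Proof of Lemmas

### A. Proof of Lemma 1

Add a node $\sigma$ with $R$ parallel edges to $S$ and $z$ parallel edges to $K$. Consider a node set that contains $\sigma$ but not $T$. According as it contains neither of $S$ and $K$, only $S$, only $K$, or both, the number of edges leaving it is at least
$$R+z,\qquad C_{S-T}+z,\qquad R+C_{K-T},\qquad\text{or}\qquad C_{KS-T}.$$
Each of these is at least $R+z$. Menger's theorem gives $R+z$ edge-disjoint paths from $\sigma$ to $T$, and these must use all the edges leaving $\sigma$. Deleting $\sigma$ leaves paths $P_1,\dots,P_R$ from $S$ to $T$ and $z$ paths from $K$ to $T$, all edge-disjoint.

Since $z\le C_{K-S}$, there are also $z$ edge-disjoint paths from $K$ to $S$ in $\mathcal G$. If one of them shared an edge with some $P_i$, we could follow $P_i$ from $S$ through that edge and return to $S$ along the other path. This is impossible in an acyclic graph. ∎

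### B. Proof of Lemma 2

We follow [7]. Set $b_e=0$ on edges that lie on none of the $2z$ paths. Process the other edges in topological order of their tails.

Each path has a *current vector*. For the $j$-th path of either family, this is initially the $j$-th unit vector of $\mathbb F_q^z$, and it becomes $b_e$ whenever an edge $e$ of the path is processed. So when we reach an edge, its tail knows $x\cdot N$ for the current vector $x$ of each path through that edge. We maintain the invariant that the current vectors of each family form a basis.

If $e$ lies on only one path, let $b_e$ be the current vector of that path.

Otherwise $e$ lies on one path of each family, with current vectors $x$ and $y$. Let $H_1$ and $H_2$ be the spans of the other $z-1$ current vectors in the respective families, so that $x\notin H_1$ and $y\notin H_2$. Put
$$b_e=\begin{cases}x&\text{if }x\notin H_2,\\ y&\text{if }x\in H_2\text{ and }y\notin H_1,\\ x+y&\text{if }x\in H_2\text{ and }y\in H_1.\end{cases}$$
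In each case the tail of $e$ can compute $b_e\cdot N$. Moreover $b_e\notin H_1\cup H_2$, so the invariant is preserved.

At the end, each of $S$ and $T$ has received the inner products of $N$ with a basis, and so recovers $N$ linearly. ∎

## VII. Conclusion

For unicast over an acyclic unit-capacity network with one key node, every feasible pair $(R,z)$ is attained, over a large enough field, by a key multicast together with a routed one-time pad. Intermediate nodes only forward symbols or add two symbols of the key multicast.

The construction relies on having a single terminal, so that the padded message can be routed. It also relies on acyclicity, which keeps the message paths away from the paths that bring the key to the source. It does not address achievability for multicast, for networks with cycles, or with several key nodes.
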